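# When Wyner and Ziv Must Toss Coins: A Square-Root Law for Full-Support Sources and Posterior Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much private randomness the encoder needs in lossy source coding with a prescribed posterior channel and classical side information, a problem formulated by Sohail, Atif and Pradhan. The alphabets are finite, and the joint law of the source and the side information has full support. We show that the optimal rate of deterministic encoders is the rate $R_{\rm sq}$ of a scalar quantizer followed by Slepian–Wolf coding. This can exceed the inner bound of Sohail, Atif and Pradhan by an arbitrarily large amount. If the posterior channel also has full support, then at every rate below $R_{\rm sq}$ the error at blocklength $n$ tends to one with $o(\sqrt n)$ random bits, and stays bounded away from zero with $O(\sqrt n)$ random bits. This order is tight: at every rate above the inner bound, the error vanishes with $\ell$ bits whenever $\ell/\sqrt n\to\infty$. Without side information, and for a full-support posterior channel with positive optimal rate, we also find the constant. As the rate decreases to the optimum, the least asymptotic error with $c\sqrt n$ bits tends to $2\mathrm Q\big(c/(2\sqrt{V^\star})\big)$, where $\mathrm Q$ is the Gaussian tail and $V^\star$ is a single-letter conditional information variance.

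## I. Introduction

In the lossy source coding problems of Shannon [1] and of Wyner and Ziv [2], a randomized encoder has no advantage. Some value of its random seed gives at most the average distortion, and the seed can be fixed at that value.

*Rate-channel theory*, introduced by Atif, Sohail and Pradhan [3], replaces the distortion constraint by a posterior constraint. Given the reconstruction, the source must be close in total variation to the output of a prescribed memoryless channel. Sohail, Atif and Pradhan [4] extended the formulation to decoder side information. For the classical problem (C-CSI), they proved an inner bound of Wyner–Ziv form using a randomized likelihood encoder [4, Theorem 9]. They also showed that, without side information, optimal rate-channel protocols are optimal rate-distortion codes for a matching distortion measure [4, Theorem 12]. It is therefore natural to ask whether their encoders can be made deterministic.

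Related results suggest that they can. The posterior of a good rate-distortion code approaches the memoryless backward channel in normalized divergence [5], [6]. The randomness of a soft-covering encoder can often be extracted from a few extra source symbols [7]. Under a total variation constraint on the output distribution, Hamdi, Wagner and Gündüz [8] proved that encoder randomness is useless at rates below the source entropy.

The closest negative result is due to Schieler and Cuff [6]. They showed that the posterior of a good rate-distortion code need not converge in total variation. That result concerns codes at the optimal rate, and gives no tradeoff between rate and randomness. Converses for channel synthesis [9] do not apply either, because they use the fact that the reconstruction is nearly i.i.d. Here its distribution is unconstrained.

We show that the inner bound of [4] cannot in general be derandomized, and we determine the order of the randomness it requires. For full-support sources our results are as follows.

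- With a deterministic encoder, vector quantization gains nothing over scalar quantization, even though the decoder may randomize freely (Theorem 1).
- If the posterior channel has full support, $O(\sqrt n)$ random bits do not lower this rate, and a strong converse holds for $o(\sqrt n)$ bits (Theorem 2).
- Any number of bits growing faster than $\sqrt n$ attains the inner bound of [4] (Theorem 3).
- Without side information, for a full-support posterior channel and rates tending to a positive optimum, we find the exact tradeoff between randomness and error (Theorem 4).

For instance, take a uniform binary source and a binary symmetric posterior channel with crossover probability $d\in(0,1/2)$. The optimal rate is $1-h_b(d)$. With $O(\sqrt n)$ random bits it is $1$, however close $d$ is to $1/2$. To our knowledge, no lower bound on the amount of encoder randomness was previously known for this criterion. We do not treat the quantum problem of [4].

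The converses rest on running the decoder several times on one message. If the encoder has little randomness, the outputs behave like independent observations of the source, and together they reveal a sufficient statistic. To make this precise we combine the pinning technique [10], [11], change of measure [12], and an entropy sampling argument in the spirit of [13]. The scale $\sqrt n$ arises because a full-support channel can hide that many extra corrupted symbols. For achievability we modify the likelihood encoder with binning of [4], [9].

## II. Main Results

**Notations.** All alphabets are finite and logarithms are to base 2. Boldface letters denote sequences of length $n$, and $\mathbf x_B=(x_i)_{i\in B}$. We write $\mathcal P(\mathsf Y)$ for the set of distributions on $\mathsf Y$, $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$, $h_b$ for the binary entropy, and $\mathrm Q$ for the standard Gaussian tail. A *Bernoulli$(\eta)$ set* contains each element of $[n]$ independently with probability $\eta$. "With high probability" means with probability tending to one.

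**Throughout, $P_{XZ}(x,z)>0$ for all $(x,z)$.** A channel is *positive* if it has full support, that is, if all its entries are positive.

### A. Deterministic Encoders

**Definition 1** (C-CSI Setup and Protocol [4]). A setup is a triple $(P_{XZ},\mathsf Y,W)$, where $W=W_{X|YZ}$ is the posterior channel. An $(n,\Theta)$ protocol has a randomized encoder $\mathcal E(m|\mathbf x)$, $m\in[\Theta]$, and a randomized decoder $\mathcal D(\mathbf y|m,\mathbf z)$. It induces the law $P=P_{XZ}^n\,\mathcal E\,\mathcal D$, and its error is
$$\Xi:=\|P_{\mathbf{XYZ}}-P_{\mathbf{YZ}}W^n\|_{\rm TV}.$$
A rate $R$ is achievable if there are protocols with $\limsup\frac1n\log\Theta\le R$ and $\Xi\to0$.

**Definition 2** (Encoder Randomness). An encoder *uses $\ell$ bits* if its message is a function of $\mathbf X$ and at most $\ell$ independent fair bits. It is *deterministic* if $\ell=0$. We let $\Xi_n(R,\ell)$ be the infimum of $\Xi$ over protocols with $\log\Theta\le nR$ whose encoder uses $\ell$ bits. The randomness of the decoder is never restricted.

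**Definition 3** (Scalar Quantization Rate). For $z\in\mathsf Z$, let
$$\mathcal A_z:=\Big\{q\in\mathcal P(\mathsf Y):\sum_yq(y)W(x|y,z)=P(x|z)\ \text{ for all }x\Big\},\qquad \mathcal A:=\prod_z\mathcal A_z .$$
Each $q\in\mathcal A_z$ defines a forward channel
$$F_q(y|x,z):=q(y)W(x|y,z)/P(x|z).$$
For $\bar q=(q_z)_z\in\mathcal A$, call $x$ and $x'$ equivalent if $F_{q_z}(\cdot|x,z)=F_{q_z}(\cdot|x',z)$ for every $z$. Let $T_{\bar q}(x)$ be the class of $x$. When $\mathcal A$ is non-empty, define
$$R_{\rm sq}:=\min_{\bar q\in\mathcal A}H(T_{\bar q}(X)\,|\,Z).$$
The minimum is attained because $\mathsf X$ has finitely many partitions.

**Theorem 1** (Deterministic Encoders). *For any $W$, a rate $R$ is achievable with deterministic encoders if and only if $\mathcal A$ is non-empty and $R\ge R_{\rm sq}$.*

*Proof.* See Section III. □

### B. The Square-Root Law

**Theorem 2** (Lower Bound). *Let $W$ be positive, let $\mathcal A$ be non-empty, and let $0\le R<R_{\rm sq}$. There is a constant $C<\infty$, depending only on the setup and $R$, such that for all $c\ge0$,*
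$$\liminf_{n\to\infty}\ \Xi_n(R,c\sqrt n)\ \ge\ 2\mathrm Q(Cc).$$

*Proof.* See Section IV. □

**Definition 4** (Admissible Law). A law $P_{UXYZ}$ is *admissible* if it has marginal $P_{XZ}$, has posterior $P_{X|YZ}=W$, and satisfies the Markov chains
$$Z-X-U,\qquad X-(U,Z)-Y,\qquad X-(Y,Z)-U.$$
For such a law, put
$$\imath(x;u):=\log\frac{P(x|u)}{P(x)},\qquad V_U:=\mathbb E\big[\operatorname{Var}(\imath(X;U)\,|\,U)\big].$$

The inner bound [4, Theorem 9] states that $I(X;U)-I(U;Z)$ is achievable for every admissible law.

**Theorem 3** (Upper Bound). *For any $W$, let $P_{UXYZ}$ be admissible and let $R>I(X;U)-I(U;Z)$. If $V_U>0$, then for all $c>0$,*
$$\limsup_{n\to\infty}\ \Xi_n(R,c\sqrt n)\ \le\ 2\mathrm Q\Big(\frac{c}{2\sqrt{V_U}}\Big).$$
*If $V_U=0$, then $\Xi_n(R,\ell_n)\to0$ whenever $\ell_n\to\infty$.*

*Proof.* See Section V. □

Since $\Xi_n(R,\ell)$ is non-increasing in $\ell$, the two theorems give the following threshold.

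**Corollary 1.** *Let $W$ be positive, let $P_{UXYZ}$ be admissible, and let $I(X;U)-I(U;Z)<R<R_{\rm sq}$. Then*
$$\Xi_n(R,\ell_n)\to0\iff \ell_n/\sqrt n\to\infty,\qquad\quad \Xi_n(R,\ell_n)\to1\iff \ell_n/\sqrt n\to0 .$$

### C. The Exact Constant Without Side Information

Let $Z$ be trivial and $\mathcal A$ non-empty. The optimal rate with unlimited randomness is $R^\star:=\min_{q\in\mathcal A}I(X;Y)$, computed under $q(y)W(x|y)$ [3, Theorem 3]. Let $V^\star$ be the least value of $\mathbb E[\operatorname{Var}(\imath(X;Y)|Y)]$ among the minimizers. For positive $W$, the variance given $Y=y$ vanishes only if $W(\cdot|y)=P_X$. Hence $R^\star>0$ implies $V^\star>0$.

**Theorem 4** (Exact Constant). *Let $Z$ be trivial, $W$ positive, $\mathcal A$ non-empty and $R^\star>0$. For all $c>0$,*
$$\lim_{R\downarrow R^\star}\liminf_{n\to\infty}\Xi_n(R,c\sqrt n)=\lim_{R\downarrow R^\star}\limsup_{n\to\infty}\Xi_n(R,c\sqrt n)=2\mathrm Q\Big(\frac{c}{2\sqrt{V^\star}}\Big).$$

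*Proof.* See Section VI. □

In this limit, error $\epsilon\in(0,1)$ costs $2\sqrt{nV^\star}\,\mathrm Q^{-1}(\epsilon/2)$ random bits to leading order. The matching rate-distortion problem of [4, Theorem 12] needs none.

### D. Examples

**Example 1** (Binary Wyner–Ziv Source). Let $X$ be a uniform bit. Let $Z$ and $Y=U$ be its outputs through independent binary symmetric channels with crossover probabilities $p,d\in(0,1/2)$, and take $W=P_{X|YZ}$. Each $\mathcal A_z$ is a singleton and $T_{\bar q}(X)=X$. With $p*d:=p(1-d)+d(1-p)$,
$$R_{\rm sq}=h_b(p),\qquad I(X;U)-I(U;Z)=h_b(p*d)-h_b(d),\qquad V_U=d(1-d)\log^2\tfrac{1-d}{d}.$$
The inner bound tends to zero as $d\to1/2$. With $O(\sqrt n)$ bits, the encoder still needs the full lossless rate.

**Example 2** (Unbounded Gap). Let $Z$ be trivial, let $X$ be uniform on $N$ letters, and let $W(x|y)=(1-\theta)/N+\theta\,\mathbb 1\{x=y\}$ with $0<\theta<1$. Then $R_{\rm sq}=\log N$, while $R^\star\le\theta\log N$ by convexity. So $R_{\rm sq}$ can be arbitrarily large while $R^\star$ is arbitrarily small.

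**Example 3** (Positivity Is Needed in Theorem 2). Let $Z$ be trivial, let $X$ be uniform on three letters, and let $W(x|y)=\frac12\mathbb 1\{x\ne y\}$. Deterministic encoders need rate $\log3$. The choice $U=Y$ has $V_U=0$, so any $\ell_n\to\infty$ suffices at all rates above $\log(3/2)$.

## III. Proof of Theorem 1

**Achievability.** Choose $\bar q$ attaining $R_{\rm sq}$. Send $(T_{\bar q}(X_i))_{i\le n}$ with a deterministic Slepian–Wolf code [14], of rate tending to $R_{\rm sq}$ and error probability $\epsilon_n\to0$. The decoder draws $Y_i$ from $F_{q_{Z_i}}(\cdot|x,Z_i)$, where $x$ is any member of the $i$th decoded class. The induced law is within $\epsilon_n$ of the i.i.d. law $P(z)q_z(y)W(x|y,z)$. Lemma 1 in Appendix A gives $\Xi\le2\epsilon_n$.

**Converse.** We first describe what repeated observations of one source letter reveal. Fix $K\ge1$ and $\bar q\in\mathcal A$. Given $(X,Z)\sim P_{XZ}$, let the array $\bar Y=(Y_{\zeta,j})_{\zeta\in\mathsf Z,\,j\in[K]}$ have independent entries $Y_{\zeta,j}\sim F_{q_\zeta}(\cdot|X,\zeta)$. By Bayes' rule, the posterior of $X$ is
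$$r(x|\bar y,z)\ \propto\ P(x|z)\prod_{\zeta,j}\frac{W(x|y_{\zeta,j},\zeta)}{P(x|\zeta)}, \tag{1}$$
*which does not depend on $\bar q$*. Define
$$J_K(\bar q):=I(X;\bar Y|Z)=\mathbb E\log\frac{r(X|\bar Y,Z)}{P(X|Z)}. \tag{2}$$

**Proposition 1.** *If $\mathcal A$ is non-empty, then $\min_{\bar q\in\mathcal A}J_K(\bar q)\to R_{\rm sq}$ as $K\to\infty$.*

*Proof.* See Appendix B. □

Now consider protocols with deterministic encoders, $\Xi\to0$, and $\limsup\frac1n\log\Theta\le R$.

**Step 1: The channel at a single coordinate.** Let $I$ be uniform on $[n]$ and independent of everything else. Let $O:=(I,\mathbf X_{[n]\setminus I},\mathbf Z_{[n]\setminus I})$, which is independent of $(X_I,Z_I)$. Define the random channel
$$\kappa_O(y|x,z):=P(Y_I=y\,|\,X_I=x,Z_I=z,O).$$
For a channel $\kappa$, let $\phi(\kappa):=\|P_{XZ}\kappa-(P_{XZ}\kappa)_{YZ}W\|_{\rm TV}$. The function $\phi$ is continuous. Its zeros are exactly the channels $\kappa(y|x,z)=F_{q_z}(y|x,z)$ with $\bar q\in\mathcal A$.

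Under $P_{\mathbf{YZ}}W^n$, the law of $X_I$ given $(O,Y_I,Z_I)$ is $W(\cdot|Y_I,Z_I)$. Lemma 1, applied to the law of $(O,Y_I,Z_I,X_I)$, therefore gives $\mathbb E\,\phi(\kappa_O)\le2\Xi\to0$. Pass to a subsequence along which $\kappa_O$ converges in distribution. The limit is supported on the zeros of $\phi$. In particular, $\mathcal A$ is non-empty.

**Step 2: Running the decoder repeatedly.** For each $(i,\zeta,j)$, run the decoder with fresh randomness on $M$ and on $\mathbf Z$ with its $i$th letter replaced by $\zeta$. Keep the $i$th output letter. This gives an array $\bar Y_i$ for each $i$. Since the arrays are generated from $(M,\mathbf Z)$,
$$\log\Theta\ \ge\ I(\mathbf X;M|\mathbf Z)\ \ge\ nH(X|Z)-\sum_iH(X_i|\bar Y_i,Z_i)\ \ge\ n\,I(X_I;\bar Y_I|Z_I).$$

The message is a function of $\mathbf X$. Hence, given $(O,X_I,Z_I)$, the entries of $\bar Y_I$ are independent with laws $\kappa_O(\cdot|X_I,\zeta)$. By Step 1, the law of $(X_I,Z_I,\bar Y_I)$ converges to a mixture over $\bar q$ of the laws in (2).

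All these laws have the posterior (1), so the mixture has it too. Its conditional mutual information is therefore an average of values $J_K(\bar q)$. Thus $R\ge\min_{\bar q}J_K(\bar q)$ for every $K$, and Proposition 1 gives $R\ge R_{\rm sq}$. □

## IV. Proof of Theorem 2

Fix $R<R_{\rm sq}$ and let $w_0:=\min W(x|y,z)>0$. In this section, sequences may be indexed by any infinite set of blocklengths. For a constant $b_0>0$ chosen below, put
$$b:=b_0\sqrt n,\qquad \eta:=b/n .$$
Let $B$ be a Bernoulli$(\eta)$ set independent of everything else.

**Prediction Rules.** A *prediction rule* with finite advice set $\Omega$ consists of maps
$$\mu_i(m,\mathbf z,\omega)\in\mathcal P(\mathsf Y)\quad(i\in[n]),\qquad\quad q_i(B,\mathbf x_{B^c},\mathbf z,\omega)\in\mathcal A_{z_i}\quad(i\in B),$$
where $\omega\in\Omega$. Its loss is the random variable
$$\Lambda(\omega):=\sum_{i\in B}\big\|\mu_i-F_{q_i}(\cdot|X_i,Z_i)\big\|_1 .$$
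A small loss means that, given the advice, the decoder knows row $X_i$ of a forward channel that was selected without looking at $\mathbf X_B$. We show that this is impossible below $R_{\rm sq}$, and that a good protocol with little randomness would make it possible.

**Step 1: Prediction requires rate $R_{\rm sq}$.**

**Proposition 2.** *There is $\delta>0$, depending only on the setup and $R$, with the following property. For every $b_0>0$, every sequence of randomized encoders with $\log\Theta\le nR$, and every sequence of prediction rules with $\log|\Omega|\le\delta b$,*
$$P\{\min_\omega\Lambda(\omega)\le\delta b\}\to0 .$$

*Proof.* See Appendix C. □

**Step 2: Little randomness permits prediction.** For a given protocol, $t\in[0,1]$ and $\alpha\in(0,1)$, define
$$W_t:=(1-t)W+\frac{t}{|\mathsf X|},\qquad \tilde P_t:=P_{\mathbf{YZ}}W_t^n,\qquad \mathcal G_\alpha:=\{(\mathbf x,\mathbf y,\mathbf z):P\ge\alpha\tilde P_0\}.$$
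The $\chi^2$-divergence of each row of $W_t$ from the same row of $W$ is at most $t^2/w_0$. Hence
$$\sum\tilde P_t^2/\tilde P_0\le e^{nt^2/w_0}. \tag{3}$$

Given an integer $k\ge1$, let $I,I_1,\dots,I_k$ be uniform on $[n]$ and let $J$ be uniform on $\{0,\dots,k-1\}$. These are independent of each other and of everything else. The *pinned set* is $S:=\{I_1,\dots,I_J\}$.

Let $h(t)$ be the minimum mean squared Euclidean error, under $\tilde P_t$, in estimating the indicator vector of $Y_I$ from $(\mathbf X,\mathbf Z,\mathbf Y_S,S,I)$. Then $0\le h\le1$. Also, $h$ is non-decreasing, because $W_{t'}$ is a degraded version of $W_t$ for $t'\ge t$.

**Proposition 3.** *For every $\delta>0$ there is $\tau\in(0,1)$, depending only on the setup and $\delta$, with the following property. Let $b_0>0$ and $\alpha\in(0,1)$ be constants, and let $k=\lfloor\tau b\rfloor$. Suppose that a sequence of protocols uses $\ell\le\tau^2b$ bits, and that some $t=t_n=O(n^{-1/2})$ satisfies*
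$$\tilde P_t(\mathcal G_\alpha)\ge\alpha\qquad\text{and}\qquad h(t+\eta)-h(t)\le\alpha\tau. \tag{4}$$
*Then there are prediction rules with $\log|\Omega|\le\delta b$ and $\liminf P\{\min_\omega\Lambda(\omega)\le\delta b\}>0$.*

*Proof.* See Appendix D. □

**Step 3: Bounding the error.** Take $\delta$ from Proposition 2 and $\tau$ from Proposition 3. Let $c>0$, and consider protocols with $\log\Theta\le nR$ that use $c\sqrt n$ bits. Set $b_0:=c/\tau^2$. By the two propositions, for any fixed $\alpha$ and any $t=O(n^{-1/2})$, condition (4) holds for only finitely many $n$. We use this in two ways.

First, suppose that $1-\Xi\ge2\alpha$ for infinitely many $n$. Since
$$1-\Xi=\sum\min(P,\tilde P_0)\le\tilde P_0(\mathcal G_\alpha)+\alpha,$$
the first part of (4) holds for these $n$ with $t=0$. The second part must therefore eventually fail. The squared error between two distributions lies in $[0,2]$, so Pinsker's inequality and (3) give
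$$\alpha\tau<h(\eta)-h(0)\le\|\tilde P_\eta-\tilde P_0\|_1\le b_0\sqrt{2/w_0}.$$
It follows that
$$\liminf\Xi\ge1-C_1c,\qquad C_1:=2\tau^{-3}\sqrt{2/w_0}. \tag{5}$$

Second, take $\alpha=1/2$ and $N:=\lceil2/\tau\rceil$. Since $0\le h\le1$, for each large $n$ some $t\in\{0,\eta,\dots,(N-1)\eta\}$ satisfies the second part of (4). Hence $\tilde P_t(\mathcal G_{1/2}^c)>1/2$ for all large $n$. On $\mathcal G_{1/2}^c$ we have $\tilde P_0-P>\tilde P_0/2$, so $\tilde P_0(\mathcal G_{1/2}^c)\le2\Xi$. By Cauchy–Schwarz and (3), $\frac14\le2\Xi\,e^{N^2b_0^2/w_0}$. Thus
$$\liminf\Xi\ge\tfrac18e^{-C_2c^2},\qquad C_2:=N^2/(\tau^4w_0). \tag{6}$$

To combine the bounds, let $c_0:=1/(2C_1)$, and choose $C$ so large that $e^{-C^2c^2/2}\le\frac18e^{-C_2c^2}$ for all $c\ge c_0$. Since $2\mathrm Q(x)\le e^{-x^2/2}$ for $x\ge0$, inequality (6) proves the theorem for $c\ge c_0$.

On $[0,c_0]$, the function $2\mathrm Q(Cc)$ is convex, equals $1$ at $0$, and is at most $1/2$ at $c_0$. It is therefore at most $1-C_1c$, and (5) applies. The case $c=0$ follows by monotonicity in $\ell$. □

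## V. Proof of Theorem 3

Write $I_X:=I(X;U)$ and $I_Z:=I(U;Z)$. If $I_X=I_Z$, then $I(X;Y|Z)\le I(X;U|Z)=0$, and a decoder that samples from $P_{Y|Z}^n$ has zero error.

Otherwise, fix $\gamma>0$ with $3\gamma<\min\{I_X-I_Z,\ R-I_X+I_Z\}$. Let $\ell$ be an integer with $\ell\to\infty$ and $\ell=o(n)$. Put $\bar\imath(u):=\mathbb E[\imath(X;U)|U=u]$ and $\imath(z;u):=\log\frac{P(z|u)}{P(z)}$, and extend these functions additively to sequences.

**Codebook Construction.** Let
$$\mathcal T:=\{\mathbf u:|\bar\imath(\mathbf u)-nI_X|\le n\gamma\},\qquad w(\mathbf u):=2^{-\bar\imath(\mathbf u)-\ell/2}.$$
Give each $\mathbf u\in\mathcal T$ an independent Poisson multiplicity $N(\mathbf u)$ with mean $P_U^n(\mathbf u)/w(\mathbf u)$. Set $N(\mathbf u)=0$ outside $\mathcal T$. Assign each sequence independently and uniformly to one of $\Theta-1$ bins, where $\Theta=\lfloor2^{nR}\rfloor$. The remaining message is a failure flag. Define the random measures
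$$\Gamma(\mathbf u,\mathbf x,\mathbf y,\mathbf z):=N(\mathbf u)\,w(\mathbf u)\,P^n_{XYZ|U}(\mathbf x,\mathbf y,\mathbf z|\mathbf u),$$
$$\sigma:=\Gamma\cdot\mathbb 1\big\{|\imath(\mathbf x;\mathbf u)-\bar\imath(\mathbf u)|\le\ell/2-\sqrt\ell\big\}.$$
Then $\mathbb E\,\Gamma=P^n_{UXYZ}\mathbb 1_{\mathcal T}$. The first two Markov chains give $\sigma=P^n_{XZ}(\mathbf x,\mathbf z)\,e(\mathbf u|\mathbf x)\,P^n_{Y|UZ}(\mathbf y|\mathbf u,\mathbf z)$, where $e(\mathbf u|\mathbf x):=\sigma(\mathbf u,\mathbf x)/P_X^n(\mathbf x)$. The third gives
$$\Gamma_{\mathbf{XYZ}}=\Gamma_{\mathbf{YZ}}W^n. \tag{7}$$

**Encoder Description.** Let $\Sigma(\mathbf x):=\sum_{\mathbf u}e(\mathbf u|\mathbf x)$. The encoder selects $\mathbf u$ with probability
$$e'(\mathbf u|\mathbf x):=2^{-\ell}\Big\lfloor\frac{2^\ell\, e(\mathbf u|\mathbf x)}{\max\{1,\Sigma(\mathbf x)\}}\Big\rfloor$$
and sends its bin index. With the remaining probability it sends the flag. All probabilities are multiples of $2^{-\ell}$, so the encoder uses $\ell$ bits.

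**Decoder Description.** On receiving a bin index, the decoder looks for a unique $\mathbf u$ in the bin with $N(\mathbf u)\ge1$ and $\imath(\mathbf z;\mathbf u)\ge n(I_Z-\gamma)$. If there is one, it samples from $P^n_{Y|UZ}(\cdot|\mathbf u,\mathbf z)$. Otherwise its output is arbitrary. On receiving the flag, it samples $\mathbf y$ from its conditional law given $\mathbf z$ under the non-negative measure $\Gamma-\sigma$, and acts arbitrarily where this law is undefined.

**Error Analysis.** Below, $\approx$ means that the $\ell_1$ distance, averaged over the code, tends to zero.

**Step 1: Rounding.** Each $e(\mathbf u|\mathbf x)$ equals $N(\mathbf u)$ times a coefficient that is zero or lies in $[2^{-\ell+\sqrt\ell},2^{-\sqrt\ell}]$. Hence $\Sigma(\mathbf x)$, whose mean is at most $1$, has variance at most $2^{-\sqrt\ell}$. Also, at most $2^{\ell-\sqrt\ell}\Sigma(\mathbf x)$ of its terms are nonzero. Therefore, uniformly in $\mathbf x$,
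$$\mathbb E\sum_{\mathbf u}(e-e')\le\mathbb E(\Sigma-1)^++2^{-\sqrt\ell}\,\mathbb E\Sigma\to0 .$$

**Step 2: Binning.** For each $\mathbf z$, the set $\{\mathbf u:\imath(\mathbf z;\mathbf u)\ge n(I_Z-\gamma)\}$ has $P_U^n$-probability at most $2^{-n(I_Z-\gamma)}$. Distinct sequences have independent multiplicities and bins. So the expected $\sigma$-mass of decoding errors is at most
$$P^n_{UZ}\{\imath(\mathbf Z;\mathbf U)<n(I_Z-\gamma)\}+\frac{2^{n(I_X+\gamma)+\ell/2}\,2^{-n(I_Z-\gamma)}}{\Theta-1}\to0 .$$
Let $P'$ be the part of the induced law $P_{\mathbf{XYZ}}$ on which no flag is sent. Steps 1 and 2 give $P'\approx\sigma_{\mathbf{XYZ}}$.

**Step 3: Restoring the output marginal.** We have
$$\Gamma(\mathbf z)=P_Z^n(\mathbf z)\sum_{\mathbf u}N(\mathbf u)w(\mathbf u)2^{\imath(\mathbf z;\mathbf u)}.$$
The terms with $\imath(\mathbf z;\mathbf u)>n(I_Z+\gamma)$ have vanishing expected total mass. The other coefficients $w(\mathbf u)2^{\imath(\mathbf z;\mathbf u)}$, for $\mathbf u\in\mathcal T$, are at most $2^{-n\gamma}$. Their contribution to the sum therefore has variance at most $2^{-n\gamma}$. Since $P_U^n(\mathcal T)\to1$, we get $\Gamma_{\mathbf Z}\approx P_Z^n$.

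The flagged part of the induced law thus has $\mathbf Z$-marginal $P_Z^n-P'_{\mathbf Z}\approx(\Gamma-\sigma)_{\mathbf Z}$. By the decoder's rule for the flag,
$$P_{\mathbf{YZ}}\approx\sigma_{\mathbf{YZ}}+(\Gamma-\sigma)_{\mathbf{YZ}}=\Gamma_{\mathbf{YZ}}.$$

By (7), $P_{\mathbf{YZ}}W^n\approx\Gamma_{\mathbf{XYZ}}\ge\sigma_{\mathbf{XYZ}}$. Also, $P_{\mathbf{XYZ}}\ge P'\approx\sigma_{\mathbf{XYZ}}$. Hence $1-\mathbb E\,\Xi$ is at least the expected total mass of $\sigma$, less $o(1)$. So some code satisfies
$$\Xi\le P^n_{UX}\big\{|\imath(\mathbf X;\mathbf U)-\bar\imath(\mathbf U)|>\ell/2-\sqrt\ell\big\}+o(1).$$
The variable inside the modulus is a sum of $n$ i.i.d. centered terms of variance $V_U$. If $V_U>0$, take $\ell=\lfloor c\sqrt n\rfloor$ and apply the central limit theorem. If $V_U=0$, the sum is zero, and we take $\ell=\lfloor\min\{\ell_n,\sqrt n\}\rfloor$. □

## VI. Proof of Theorem 4

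The upper bound is Theorem 3 with $U=Y$, for a law attaining $V^\star$. For the lower bound, a diagonal argument reduces the claim to protocols that use $\ell=c\sqrt n$ bits and have $\log\Theta\le nR^\star+o(n)$, along an infinite set of blocklengths.

Merging letters $y$ with equal rows $W(\cdot|y)$ does not increase $\Xi$ and does not change $R^\star$ or $V^\star$. We may therefore assume that
$$\beta:=\max_{y\ne y'}\sum_x\sqrt{W(x|y)W(x|y')}<1 .$$
Put $\tilde P:=P_{\mathbf Y}W^n$ and $\imath(\mathbf x;\mathbf y):=\log\big(W^n(\mathbf x|\mathbf y)/P_X^n(\mathbf x)\big)$. The measure $\min(P_{\mathbf{XY}},\tilde P)$ has mass $1-\Xi$. Call a set *negligible* if this measure gives it vanishing mass. For this it suffices that its probability vanishes under $P$ or under $\tilde P$.

**Step 1: The reconstruction has a nearly optimal type.** Let $q_{\mathbf y}$ be the type of $\mathbf y$. Let $\mathcal G$ be the set of pairs $(\mathbf x,\mathbf y)$ with the following properties:

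1. $1/n\le P(\mathbf x,\mathbf y)/\tilde P(\mathbf x,\mathbf y)\le n$.
2. The joint type is within $n^{-1/3}$ of $q_{\mathbf y}W$, and the type of $\mathbf x$ is within $n^{-1/3}$ of $P_X$.
3. $P(\mathbf y|\mathbf x)\le n\Theta\,P(\mathbf y)$.

The complement of $\mathcal G$ is negligible. For property 1, use $P\{P<\tilde P/n\}\le1/n$ and the symmetric bound. For property 2, use Chebyshev's inequality under $\tilde P$ and under $P$, respectively. For property 3, use Markov's inequality with
$$\mathbb E_P\frac{P(\mathbf Y|\mathbf X)}{P(\mathbf Y)}\le\sum_{\mathbf y}\max_{\mathbf x}P(\mathbf y|\mathbf x)\le\sum_{\mathbf y,m}\mathcal D(\mathbf y|m)=\Theta .$$

On $\mathcal G$, properties 1 and 3 give $\imath(\mathbf x;\mathbf y)\le\log(n^2\Theta)$. Property 2 shows that $q_{\mathbf y}$ is within $o(1)$ of $\mathcal A$, and that
$$\imath(\mathbf x;\mathbf y)=n\sum_yq_{\mathbf y}(y)\,D\big(W(\cdot|y)\,\|\,P_X\big)+o(n).$$
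On $\mathcal A$, the last sum equals $I(X;Y)$. By compactness, $q_{\mathbf y}$ is within $o(1)$ of the set of minimizers. Hence, uniformly on $\mathcal G$,
$$\imath(\mathbf x;\mathbf y)=nR^\star+o(n),\qquad \operatorname{Var}_{W^n(\cdot|\mathbf y)}\imath(\mathbf X;\mathbf y)\ge n(V^\star-o(1)). \tag{8}$$

**Step 2: The message nearly determines the reconstruction.** Fix $\rho\in(0,1)$, and let $\mathcal B(\mathbf y)$ be the Hamming ball of radius $\rho n$ about $\mathbf y$. Let $\mathbf Y'$ be a second, independent run of the decoder on $M$.

If $(\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf y')$ both lie in $\mathcal G$, then by (8),
$$P_X^n(\mathbf x)\le2^{-nR^\star+o(n)}\sqrt{W^n(\mathbf x|\mathbf y)W^n(\mathbf x|\mathbf y')}.$$
Bound $\mathcal E(m|\mathbf x)$ by $1$, and sum over $\mathbf x$ and then over $\mathbf y,\mathbf y',m$. This gives
$$P\{(\mathbf X,\mathbf Y)\in\mathcal G,\ (\mathbf X,\mathbf Y')\in\mathcal G,\ \mathbf Y'\notin\mathcal B(\mathbf Y)\}\le\Theta\,2^{-nR^\star+o(n)}\beta^{\rho n}, \tag{9}$$
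which is exponentially small.

**Step 3: Confinement to a window of length $\ell$.** Define
$$L(\mathbf x,\mathbf y):=\log\sum_{\mathbf y'\in\mathcal B(\mathbf y)}\frac{\tilde P(\mathbf x,\mathbf y')}{P_X^n(\mathbf x)} .$$
Since $\mathbb E_P2^L\le1$, the set $\{L>\log n\}$ is negligible.

For a lower bound on $L$, let $\mathcal G_{\mathbf x}:=\{\mathbf y:(\mathbf x,\mathbf y)\in\mathcal G\}$. Under $P$, the event that $\mathbf Y\in\mathcal G_{\mathbf X}$ and $\mathcal D(\mathcal G_{\mathbf X}|M)<2/n$ has probability at most $2/n$. The event that $\mathbf Y\in\mathcal G_{\mathbf X}$ and $\mathcal D(\mathcal G_{\mathbf X}\setminus\mathcal B(\mathbf Y)|M)>1/n$ has vanishing probability, by (9) and Markov's inequality.

Moreover, $\mathcal E(M|\mathbf X)\ge2^{-\ell}$ almost surely. So on $\mathcal G$, outside these two events, property 1 gives
$$2^{L}\ge\frac1n\,\mathcal E(M|\mathbf X)\,\mathcal D\big(\mathcal G_{\mathbf X}\cap\mathcal B(\mathbf Y)\,\big|\,M\big)\ge\frac{2^{-\ell}}{n^2}.$$
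Consequently,
$$1-\Xi\le\tilde P\{(\mathbf X,\mathbf Y)\in\mathcal G,\ -\ell-2\log n\le L\le\log n\}+o(1). \tag{10}$$

**Step 4: Gaussian fluctuations of $L$.** Fix $\mathbf y$ with $P(\mathbf y)>0$ that satisfies the variance bound in (8), and let $\mathbf X\sim W^n(\cdot|\mathbf y)$. Write $L=\imath(\mathbf X;\mathbf y)+\Psi(\mathbf X)$, where
$$\Psi(\mathbf x):=\log\sum_{\mathbf y'\in\mathcal B(\mathbf y)}P(\mathbf y')\prod_i\frac{W(x_i|y_i')}{W(x_i|y_i)} .$$
Let $p_i(\mathbf x)$ be the fraction of this sum contributed by terms with $y_i'\ne y_i$. Then $\sum_ip_i^2\le\sum_ip_i\le\rho n$.

With $w_0=\min W$, changing $x_i$ multiplies each such term by a factor in $[w_0^2,w_0^{-2}]$ and leaves the other terms unchanged. The whole sum is thus multiplied by a factor between $1-p_i+p_iw_0^2\ge w_0^{2p_i}$ and $1+p_iw_0^{-2}$. So $\Psi$ changes by at most $C_3\,p_i(\mathbf x)$, where $C_3$ depends only on $w_0$.

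The Efron–Stein inequality (Lemma 4) now gives $\operatorname{Var}\Psi\le C_3^2\rho n$. Hence $|\Psi-\mathbb E\Psi|\le\rho^{1/3}\sqrt n$, except with probability at most $C_3^2\rho^{1/3}$.

When this bound holds, the event in (10) confines $\imath(\mathbf X;\mathbf y)$ to a fixed interval of length $(c+2\rho^{1/3}+o(1))\sqrt n$. This variable is a sum of independent, uniformly bounded terms, with variance at least $n(V^\star-o(1))$. Among intervals of a given length, the centered one has the largest Gaussian measure. The Berry–Esseen theorem therefore yields
$$1-\Xi\le1-2\mathrm Q\Big(\frac{c+2\rho^{1/3}}{2\sqrt{V^\star}}\Big)+C_3^2\rho^{1/3}+o(1).$$
Letting $n\to\infty$ and then $\rho\to0$ proves the lower bound. □

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

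[3] T. A. Atif, M. A. Sohail, and S. S. Pradhan, "Lossy quantum source coding with a global error criterion based on a posterior reference map," arXiv:2302.00625.

[4] M. A. Sohail, T. A. Atif, and S. S. Pradhan, "When Wyner and Ziv met Bayes in quantum-classical realm," arXiv:2502.12129.

[5] S. S. Pradhan, "Approximation of test channels in source coding," *Proc. CISS*, 2004.

[6] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," arXiv:1307.7770.

[7] B. N. Vellambi, J. Kliewer, and M. Bloch, "Lossy compression with near-uniform encoder outputs," arXiv:1602.06902.

[8] Y. Hamdi, A. B. Wagner, and D. Gündüz, "The rate-distortion-perception trade-off: The role of private randomness," arXiv:2404.01111.

[9] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[10] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

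[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[12] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[13] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, 1996.

[14] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix

### A. Useful Lemmas

**Lemma 1.** *If $\|P_{AX}-P'_AW_{X|A}\|_{\rm TV}\le\epsilon$ for some law $P'_A$, then $\|P_{AX}-P_AW_{X|A}\|_{\rm TV}\le2\epsilon$.*

*Proof.* Marginalizing gives $\|P_A-P'_A\|_{\rm TV}\le\epsilon$. Apply the triangle inequality. □

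**Lemma 2** (Hoffman's Bound [15]). *If $\mathcal A$ is non-empty, there is $C_H<\infty$ such that for all $z$ and all $q'\in\mathcal P(\mathsf Y)$,*
$$\min_{q\in\mathcal A_z}\|q-q'\|_1\le C_H\Big\|\sum_yq'(y)W(\cdot|y,z)-P(\cdot|z)\Big\|_1 .$$

**Lemma 3** (Pinning; compare [10], [11]). *Let $S$, $I$ and $k$ be as in Section IV. Let $\nu\ll\mu$ be laws on $\mathsf Y^n$, and let $\mathbf Y\sim\nu$. Then*
$$\mathbb E\,D\big(\nu(Y_I=\cdot\,|\mathbf Y_S)\,\big\|\,\mu(Y_I=\cdot\,|\mathbf Y_S)\big)\le D(\nu\|\mu)/k .$$

*Proof.* By the chain rule, $k$ times the left side is the divergence between the two laws of $(Y_{I_1},\dots,Y_{I_k})$, averaged over the indices. Apply data processing. □

**Lemma 4** (Efron–Stein Inequality [16]). *Let $\mathbf X$ have independent coordinates, and let $\mathbf X^{(i)}$ be $\mathbf X$ with coordinate $i$ resampled independently. Then*
$$\operatorname{Var}\Psi(\mathbf X)\le\tfrac12\sum_i\mathbb E\big(\Psi(\mathbf X)-\Psi(\mathbf X^{(i)})\big)^2.$$

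### B. Proof of Proposition 1

The array $\bar Y$ depends on $(X,Z)$ only through $T=T_{\bar q}(X)$. Hence $J_K(\bar q)=I(T;\bar Y|Z)\le H(T|Z)$, and so $\min J_K\le R_{\rm sq}$.

Distinct values of $T$ give distinct tuples $(F_{q_\zeta}(\cdot|x,\zeta))_\zeta$. By the law of large numbers and Fano's inequality, $J_K(\bar q)$ increases to $H(T|Z)\ge R_{\rm sq}$. Each $J_K$ is continuous. For $\gamma>0$, the open sets $\{J_K>R_{\rm sq}-\gamma\}$ therefore increase and cover the compact set $\mathcal A$. One of them equals $\mathcal A$. □

### C. Proof of Proposition 2

Let $\gamma:=(R_{\rm sq}-R)/8$. By Proposition 1, fix $K$ with $\min J_K\ge R_{\rm sq}-\gamma$. For a tuple $\bar\mu=(\mu_\zeta)_{\zeta\in\mathsf Z}$ of laws on $\mathsf Y$, define the score
$$s(x,z,\bar\mu):=\mathbb E\log\frac{r(x|\bar Y,z)}{P(x|z)},$$
where the entries $Y_{\zeta,j}\sim\mu_\zeta$ are independent and $r$ is given by (1). Since $W$ is positive, the logarithm is bounded in modulus by some $s_0\ge1$. We have
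$$|s(x,z,\bar\mu)-s(x,z,\bar\mu')|\le Ks_0\sum_\zeta\|\mu_\zeta-\mu'_\zeta\|_1,\qquad \sum_xP(x|z)\,2^{s(x,z,\bar\mu)}\le1, \tag{11}$$
where the second inequality follows from Jensen's inequality.

Let $p_0:=\min P(z|x)$, $\theta:=p_0\eta$, and $a:=p_0|\mathsf Z|^{-|\mathsf Z|}b$. Define $\delta$ by
$$|\mathsf Z|\,\delta b=\delta'a,\qquad \delta':=\min\Big\{\frac\gamma2,\ \frac{\gamma}{Ks_0},\ \frac{\gamma^2}{4s_0^2}\Big\}.$$
This $\delta$ depends only on the setup and $R$. Let $E$ be the set of values of $(\mathbf X,\mathbf Z,M,B)$ for which $\min_\omega\Lambda(\omega)\le\delta b$. Suppose, for a contradiction, that $P(E)$ is bounded away from zero along a subsequence.

**Step 1: Replicating the side information.** We realize $B$ through the following coupling. Let $B_0$ be a Bernoulli$(\theta)$ set independent of $(\mathbf X,\mathbf Z,M)$. For each $\zeta\in\mathsf Z$, form $\mathbf Z^\zeta$ from $\mathbf Z$ by replacing the letters in $B_0$ with fresh independent uniform letters. Enlarge $B_0$ to $B$ by adding each $i\notin B_0$ independently with probability
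$$\eta-\frac{(1-\eta)\,\theta}{(1-\theta)\,|\mathsf Z|\,P(Z_i|X_i)}\ \in[0,\eta].$$

For each $\zeta$, the pairs $(X_i,Z_i^\zeta)$ are i.i.d. with law $P_\theta:=P_X\cdot\big((1-\theta)P_{Z|X}+\theta/|\mathsf Z|\big)$. The probability above was chosen so that
$$\Pr\{i\in B,\ X_i=x,\ Z_i^\zeta=z\}=\eta\,P_\theta(x,z).$$
Hence, for each $\zeta$, the set $B$ is Bernoulli$(\eta)$ and independent of $(\mathbf X,\mathbf Z^\zeta,M)$.

Let $E_\zeta:=\{(\mathbf X,\mathbf Z^\zeta,M,B)\in E\}$. By Cauchy–Schwarz,
$$P(E)^2\le\Pr(E_\zeta)\Big(\sum P_{XZ}^2/P_\theta\Big)^n=\Pr(E_\zeta)\,\big(1+O(\theta^2)\big)^n .$$
Since $n\theta^2$ is constant, $\Pr(E_\zeta)$ is bounded away from zero. Given $(\mathbf X,\mathbf Z,M,B_0,B)$, the events $E_\zeta$ are independent and equally likely. By Jensen's inequality, $\Pr(\bigcap_\zeta E_\zeta)$ is also bounded away from zero.

Let $B_1:=\{i\in B_0:Z_i^\zeta=\zeta\text{ for all }\zeta\}$. This is a Bernoulli$(a/n)$ set independent of $(\mathbf X,\mathbf Z,M)$, and $|B_1|/a\to1$ in probability. For $\bar\omega=(\omega_\zeta)_\zeta$ and $i\in B_1$, put
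$$\mu_{i,\zeta}:=\mu_i(M,\mathbf Z^\zeta,\omega_\zeta),\qquad q_{i,\zeta}:=q_i(B,\mathbf X_{B^c},\mathbf Z^\zeta,\omega_\zeta)\in\mathcal A_\zeta .$$
Define
$$G(\bar\omega):=\sum_{i\in B_1}s\big(X_i,Z_i,(\mu_{i,\zeta})_\zeta\big),\qquad G'(\bar\omega):=\sum_{i\in B_1}s\big(X_i,Z_i,(F_{q_{i,\zeta}}(\cdot|X_i,\zeta))_\zeta\big).$$
There are at most $2^{\delta'a}$ tuples $\bar\omega$. By (11), on $\bigcap_\zeta E_\zeta$ one of them satisfies
$$|G(\bar\omega)-G'(\bar\omega)|\le Ks_0|\mathsf Z|\,\delta b\le\gamma a. \tag{12}$$

**Step 2: $G'$ is large for every $\bar\omega$.** Condition on $B_0$, $B$, the replacement letters, and $(X_i,Z_i)_{i\notin B_0}$. For fixed $\bar\omega$, this determines $B_1$ and every $q_{i,\zeta}$. The pairs $(X_i,Z_i)$, $i\in B_1$, remain i.i.d. with law $P_{XZ}$.

The summands of $G'$ are thus independent, and by (2) each has mean at least $R_{\rm sq}-\gamma$. By Hoeffding's inequality, the conditional probability that $G'(\bar\omega)<|B_1|(R_{\rm sq}-2\gamma)$ is at most $\exp(-|B_1|\gamma^2/(2s_0^2))$. A union bound shows that, with high probability,
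$$\min_{\bar\omega}G'(\bar\omega)\ge a(R_{\rm sq}-3\gamma). \tag{13}$$

**Step 3: $G$ is small for every $\bar\omega$.** Let
$$\pi_i:=P(X_i=\cdot\,|X_1,\dots,X_{i-1},M,\mathbf Z),\qquad \xi_i:=\log\frac{\pi_i(X_i)}{P(X_i|Z_i)} .$$
Then
$$\sum_{i=1}^n\xi_i=\log\frac{\mathcal E(M|\mathbf X)}{P(M|\mathbf Z)}\le-\log P(M|\mathbf Z),$$
which is at most $n(R+\gamma)$ except with probability $2^{-n\gamma}$.

The moments $\mathbb E\xi_i^2$ are bounded by a constant of the setup, and $B_1$ is independent of $(\xi_i)_i$. So $\sum_{i\in B_1}\xi_i-\frac an\sum_{i=1}^n\xi_i$ has second moment $O(a)$. By Chebyshev's inequality, $\sum_{i\in B_1}\xi_i\le a(R+2\gamma)$ with high probability.

Next, condition on $M$, $\mathbf Z$, $B_0$ and the replacement letters, but not on $B$. This determines $B_1$ and every $\mu_{i,\zeta}$, and $\mathbf X$ has conditional law $\prod_i\pi_i$. Summing out $x_n,x_{n-1},\dots,x_1$ in turn, and using (11) at each $i\in B_1$, gives
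$$\mathbb E\,2^{\,G(\bar\omega)-\sum_{i\in B_1}\xi_i}\le1 .$$
By Markov's inequality and a union bound, the exponent is at most $\gamma a$ for all $\bar\omega$, except with probability $2^{(\delta'-\gamma)a}\to0$. So, with high probability,
$$\max_{\bar\omega}G(\bar\omega)\le a(R+3\gamma). \tag{14}$$

By (13) and (14), with high probability $G'(\bar\omega)-G(\bar\omega)\ge2\gamma a$ for all $\bar\omega$. This contradicts (12), which holds with probability bounded away from zero. □

### D. Proof of Proposition 3

Define the probability law
$$\nu(\mathbf x,\mathbf y,\mathbf z,m):=\tilde P_t(\mathbf x,\mathbf y,\mathbf z\,|\,\mathcal G_\alpha)\,P(m|\mathbf x,\mathbf y,\mathbf z).$$
By (4), $\nu_{\mathbf{XYZ}}\le\tilde P_t/\alpha$ and $\nu/P\le\alpha^{-2}\tilde P_t/\tilde P_0$. Jensen's inequality and (3) give $D(\nu\|P)\le\log(\alpha^{-3}e^{nt^2/w_0})$. Hence there is $\Delta<\infty$, independent of $n$, with
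$$D(\nu\|P)\le\Delta,\qquad D(\nu_{\mathbf{XYZ}}\|\tilde P_t)\le\Delta. \tag{15}$$

Unless marked otherwise, expectations are under $\nu$, with $B$, $S$ and $I$ drawn independently. All conditional laws are for given $(B,S)$. We write $u\lesssim v$ if $u\le C'v$ for all large $n$, where $C'$ depends only on the setup.

Consider five conditional laws of $Y_i$:

| Symbol | Underlying law | Conditioned on |
|---|---|---|
| $\mu_i$ | $P$ | $M,\mathbf Z,\mathbf Y_S$ |
| $\nu_i$ | $\nu$ | $\mathbf X,M,\mathbf Z,\mathbf Y_S$ |
| $f_i$ | $\tilde P_t$ | $\mathbf X,\mathbf Z,\mathbf Y_S$ |
| $\hat f_i$ | $\tilde P_t$ | $\mathbf X_{B^c\cup\{i\}},\mathbf Z,\mathbf Y_S$ |
| $\hat\nu_i$ | $\nu$ | $\mathbf X_{B^c\cup\{i\}},\mathbf Z,\mathbf Y_S$ |

The advice will be $\mathbf Y_S$. We show that these five laws are close to each other, and that the last is close to a row of a forward channel.

**Step 1: Pinning.** Since $\nu\ll P$, the message takes at most $2^\ell$ values given $\mathbf X$. Hence $I_\nu(M;\mathbf Y|\mathbf X,\mathbf Z)\le\ell$. This is the only use of the bound on randomness. By (15) and the chain rule,
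$$\mathbb E\,D\big(\nu_{\mathbf Y|\mathbf X,M,\mathbf Z}\,\|\,\mathcal D(\cdot|M,\mathbf Z)\big)\le\Delta,\qquad \mathbb E\,D\big(\nu_{\mathbf Y|\mathbf X,M,\mathbf Z}\,\|\,(\tilde P_t)_{\mathbf Y|\mathbf X,\mathbf Z}\big)\le\ell+\Delta .$$
For large $n$, we have $(\ell+\Delta)/k\le2\tau$. Lemma 3 and Pinsker's inequality give
$$\mathbb E\|\nu_I-\mu_I\|_1\lesssim\sqrt\tau,\qquad \mathbb E\|\nu_I-f_I\|_1\lesssim\sqrt\tau. \tag{16}$$

**Step 2: Erasing the other source letters in $B$.** Under $\tilde P_t$, replacing $\mathbf X_B$ by uniform letters produces $\tilde P_{t'}$, where $t'=t+\eta-t\eta\le t+\eta$. So the mean squared error of the estimate $\hat f_I$ is at most $h(t+\eta)$, while that of $f_I$ is $h(t)$. By orthogonality and (4),
$$\mathbb E_{\tilde P_t}\|f_I-\hat f_I\|_2^2\le h(t+\eta)-h(t)\le\alpha\tau .$$
Since $\nu_{\mathbf{XYZ}}\le\tilde P_t/\alpha$, it follows that $\mathbb E\|f_I-\hat f_I\|_1\le\sqrt{|\mathsf Y|\tau}$.

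The law $\hat\nu_i$ is the conditional expectation of $\nu_i$ given $(\mathbf X_{B^c\cup\{i\}},\mathbf Z,\mathbf Y_S)$, and $\hat f_i$ is a function of these same variables. By convexity, $\mathbb E\|\hat\nu_I-\hat f_I\|_1\le\mathbb E\|\nu_I-\hat f_I\|_1$. Together with (16), this gives $\mathbb E\|\mu_I-\hat\nu_I\|_1\lesssim\sqrt\tau$.

Neither $\mu_i$ nor $\hat\nu_i$ depends on whether $i\in B$. Therefore
$$\mathbb E\sum_{i\in B}\|\mu_i-\hat\nu_i\|_1=b\,\mathbb E\|\mu_I-\hat\nu_I\|_1\lesssim\sqrt\tau\,b. \tag{17}$$

**Step 3: Identifying a forward channel.** Fix $(B,S)$ and let $O:=(\mathbf X_{B^c},\mathbf Z,\mathbf Y_S)$. For $i\in B$, let $\sigma_i$ be the law of $(X_i,Y_i)$ given $O$ under $\nu$. Denote its marginals by $\sigma_i^X$ and $\sigma_i^Y$. Note that $\hat\nu_i=\sigma_i(\cdot|X_i)$.

Divergence from a product law is at least the sum of the marginal divergences. With (15), this gives
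$$\sum_{i\in B}\mathbb E\,D\big(\sigma_i^X\,\|\,P(\cdot|Z_i)\big)\le\Delta+I_\nu(\mathbf X_B;\mathbf Y_S|\mathbf X_{B^c},\mathbf Z)\le\Delta+k\log|\mathsf Y| .$$
In the rest of this step, $qW$ denotes the joint law $q(y)W(x|y,Z_i)$. By convexity and the same product bound,
$$\sum_{i\in B}\mathbb E\,D\big(\sigma_i\,\|\,\sigma_i^YW_t\big)\le\mathbb E\,D\Big(\nu_{\mathbf X_B|\mathbf X_{B^c},\mathbf Y,\mathbf Z}\,\Big\|\,\prod_{i\in B}W_t(\cdot|Y_i,Z_i)\Big)\le\Delta .$$
Put
$$\epsilon_i:=\|\sigma_i^X-P(\cdot|Z_i)\|_1+\|\sigma_i-\sigma_i^YW\|_1 .$$
Average over $(B,S)$, and apply the Pinsker and Cauchy–Schwarz inequalities. Since $\mathbb E|B|=b\to\infty$, $k\le\tau b$ and $t\to0$,
$$\mathbb E\sum_{i\in B}\epsilon_i\le\sqrt{2b(\Delta+k\log|\mathsf Y|)}+\sqrt{2b\Delta}+2tb\lesssim\sqrt\tau\,b. \tag{18}$$

The $X$-marginal of $\sigma_i^YW$ is within $\epsilon_i$ of $P(\cdot|Z_i)$ in $\ell_1$. By Lemma 2 there is $q_i\in\mathcal A_{Z_i}$, a function of $(B,S,O)$, with $\|q_i-\sigma_i^Y\|_1\le C_H\epsilon_i$. Using $q_i(y)W(x|y,Z_i)=P(x|Z_i)F_{q_i}(y|x,Z_i)$, we obtain
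$$
\begin{aligned}
\mathbb E\big[\|\hat\nu_i-F_{q_i}(\cdot|X_i,Z_i)\|_1\,\big|\,B,S,O\big]
&=\|\sigma_i-\sigma_i^XF_{q_i}\|_1\\
&\le\|\sigma_i-q_iW\|_1+\|P(\cdot|Z_i)-\sigma_i^X\|_1\\
&\le(1+C_H)\,\epsilon_i .
\end{aligned}\tag{19}
$$

**Step 4: Returning to the induced law.** By (17)–(19), we can fix a value of $S$ for which
$$\mathbb E\sum_{i\in B}\|\mu_i-F_{q_i}(\cdot|X_i,Z_i)\|_1\le C_4\sqrt\tau\,b,$$
where $C_4$ depends only on the setup. Extend the maps $\mu_i$ and $q_i$ arbitrarily to arguments of probability zero. They form a prediction rule with $\Omega=\mathsf Y^S$, and the sum above is $\Lambda(\mathbf Y_S)$.

Choose $\tau$ so that $C_4\sqrt\tau\le\delta/2$ and $\tau\log|\mathsf Y|\le\delta$. Then $\log|\Omega|\le\delta b$. By Markov's inequality, the event $E=\{\min_\omega\Lambda(\omega)\le\delta b\}$ has probability at least $1/2$ under $\nu$. Data processing in (15) gives $\frac12\log\frac1{P(E)}-1\le\Delta$. Hence $P(E)\ge2^{-2(\Delta+1)}$ for all large $n$. □
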